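# An Exact Law for Integrating Multiple Random Sketches

Claude

*Autonomous unpublished manuscript*

**Abstract.** The integrated singular value decomposition of Chen, Chang, Huang, Chen, Lin and Wang averages the projectors onto $N$ independent Gaussian sketches of width $\ell$ and keeps the leading $\ell$-dimensional eigenspace. Their analysis fixes the matrix and lets $N\to\infty$. We determine what a given number of sketches achieves. For every matrix and every $N$, the resolvent of the averaged projector is governed by one scalar equation, up to a relative change of order $\sqrt{\log(2N)/\ell}$ in the width. For fixed $N$ and growing $\ell$, this law gives the exact error of the integrated subspace and a sharp threshold for recovering each isolated singular vector. Under polynomial decay of the singular values, the approximation ratio is explicit and the spectrum of the average follows a generalized arcsine law. For matrices with a flat tail, we prove that the arithmetic mean of the projectors is asymptotically optimal among all ways of integrating the sketched subspaces.

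## 1. Introduction

Large-scale applications of the singular value decomposition (SVD) usually need only its leading part. For a real $m\times n$ matrix $A$, the task is to find $Q$ with $\ell$ orthonormal columns such that
$$A=U\Sigma V^\top\approx QQ^\top A. \tag{1.1}$$
The SVD of the small matrix $Q^\top A$ then completes the computation. Randomized SVD obtains $Q$ from one random sketch of $A$ [13].

Chen et al. [6] proposed drawing $N$ sketches in parallel and integrating them by averaging their projectors. They proved that the expected projector has the left singular vectors of $A$ as eigenvectors, and deduced consistency and a central limit theorem as $N\to\infty$. In their experiments, 200 sketches of width 22 were almost as accurate as one sketch of width 4400. Those limit theorems keep $A$ fixed, so they do not describe computations in which $N\ell$ is comparable to $m$ or smaller. This leaves three questions. How accurate is the method for a given $N$? When do narrow sketches match a wide one? Is there a better way to integrate them?

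Sharp results are available for a single sketch [2, 8, 10]. For averages of projectors, error bounds up to constants are known in distributed principal component analysis [11] and shared subspace estimation [19]. Exact limits are known when each projector has bounded rank and the noise is isotropic [4]. If all singular values of $A$ are equal, the projectors are uniformly distributed and free probability describes their sum [15]. Two otherwise isotropic subspaces with planted correlations are studied in canonical correlation analysis [5]. These results do not cover sketches of a general matrix, whose projectors have growing rank and share an arbitrary anisotropy.

Our results are the following.

- Theorem 2.1 gives a two-sided nonasymptotic law for the averaged projector. It makes no assumption on the singular values, and its error does not depend on the size of $A$.
- Theorem 3.1 converts this law into the limiting error of the integrated subspace. Theorem 3.2 evaluates the limit under polynomial decay, for every number of sketches and power iterations.
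- Theorem 4.1 gives the threshold at which an eigenvector of the average begins to align with a singular vector, and the exact alignment beyond it.
- Theorem 4.2 shows that, for a flat tail, no function of the sketched subspaces asymptotically improves on the average.

Section 2 states the law, and Section 3 applies it to the integrated subspace. Section 4 treats the threshold and optimality. Section 5 gives numerical values, and Section 6 concludes. The proofs are in the Appendix.

We write $\|\cdot\|$ for the Euclidean and spectral norms and $\|\cdot\|_F$ for the Frobenius norm. Limits of random quantities are in probability, and $o_P(1)$ denotes a term tending to zero in probability. We assume that $A$ has rank $m>\ell$; if the rank is smaller than the number of rows, replace $\mathbb R^m$ by the range of $A$. Table 1 lists the main symbols.

| Symbol | Meaning |
|---|---|
| $\sigma_j$, $u_j$ | Singular values (decreasing) and left singular vectors of $A$ |
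| $\ell$, $N$, $q$ | Sketch width, number of sketches, power exponent |
| $M$, $s_j$ | $M=(AA^\top)^{2q+1}$ and its eigenvalues $s_j=\sigma_j^{4q+2}$ |
| $d(\kappa)$ | $\sum_j s_j/(s_j+\kappa)$ |
| $\bar P$, $\bar Q$ | Averaged projector and integrated basis |
| $p_i$, $\bar q_i$ | Eigenvalues (decreasing) and eigenvectors of $\bar P$ |
| $y_i$ | $p_i/(1-p_i)\in[0,\infty]$, with $y_i=0$ for $i>m$ |

*Table 1. Main symbols.*

## 2. A Law for Multiple Random Sketches

### 2.1. Single Random Sketch

Let $\Omega$ be an $n\times\ell$ standard Gaussian matrix. The columns of $Y=(AA^\top)^qA\Omega$ are independent $\mathcal N(0,M)$ vectors. If $Q$ is an orthonormal basis of their span, then $QQ^\top$ acts on fixed vectors approximately as $M(M+\kappa I)^{-1}$ in the sense of quadratic forms, where
$$d(\kappa)=\ell. \tag{2.1}$$
This description of the expected projector is due to Dereziński, Liang, Liao and Mahoney [8].

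### 2.2. Multiple Random Sketches

We study the following procedure from [6].

> **Algorithm 1 (Integrated SVD).**
> 1. Draw independent $n\times\ell$ standard Gaussian matrices $\Omega_{[1]},\dots,\Omega_{[N]}$.
> 2. Compute an orthonormal basis $Q_{[i]}$ of each $Y_{[i]}=(AA^\top)^qA\Omega_{[i]}$.
> 3. Let $\bar Q=[\bar q_1,\dots,\bar q_\ell]$ consist of leading eigenvectors of $\bar P=\frac1N\sum_iQ_{[i]}Q_{[i]}^\top$.
> 4. Compute the SVD of $\bar Q\bar Q^\top A$, and truncate it if desired.

Step 3 minimizes $\sum_i\|Q_{[i]}Q_{[i]}^\top-QQ^\top\|_F^2$, which is how the integrated basis is defined in [6]. Our results concern this basis, before any truncation.

### 2.3. A Scalar Equation for the Averaged Projector

The expectation of $\bar P$ does not depend on $N$, so it cannot measure the gain from integration. We use instead the matrices
$$\Phi_t=\bar P\,\big(\bar P+t(I-\bar P)\big)^{-1},\qquad t>0,$$
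whose eigenvalues are $y_i/(y_i+t)$. We have $\Phi_1=\bar P$. For $t\ne1$, $\Phi_t$ is an affine function of a resolvent of $\bar P$.

For $0<\ell'<m$, let $\kappa(t,\ell')$ be the unique positive solution of
$$(N-1)\,d(\kappa)+d(t\kappa)=N\ell'. \tag{2.2}$$
For $\ell'\ge m$, put $\kappa(t,\ell')=0$. The next theorem is proved in Appendices A.1 and A.2.

**Theorem 2.1 (Integration law).** *There is an absolute constant $C$ with the following property. Let $N\ge1$ and $0<\delta<1$, and suppose that $\varepsilon=C\sqrt{\log(2N/\delta)/\ell}<1$. For every $A$, every $t>0$ and every $v\in\mathbb R^m$, with probability at least $1-\delta$,*
$$v^\top M(M+t\kappa_-I)^{-1}v\ \le\ v^\top\Phi_tv\ \le\ v^\top M(M+t\kappa_+I)^{-1}v,$$
*where $\kappa_\pm=\kappa(t,(1\pm\varepsilon)\ell)$.*

The whole error is absorbed into the width. Because there is no additive remainder, the theorem also controls very small quantities, such as the residual of a dominant singular vector.

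Equation (2.2) is equation (2.1) for one sketch of width $N\ell$ with covariance $\mathrm{diag}(M/t,M,\dots,M)$. The first block describes the mean of $N$ vectors, one taken from each sketched subspace. The other $N-1$ blocks describe their deviations from that mean.

## 3. Accuracy of the Integrated Subspace

### 3.1. Background

From now on, $N\ge2$ and $q$ are fixed, $\ell\to\infty$, and $A$ varies with $\ell$ subject to $\log m=o(\ell)$. Scaling $A$ does not change the subspaces, so we normalize it by $d(1)=\ell$. Then
$$\pi_\ell=\frac1\ell\sum_j\frac{s_j}{1+s_j}\,\delta_{s_j}$$
is a probability measure on the compact interval $[0,\infty]$.

**Assumption (A).** The measures $\pi_\ell$ converge weakly to some $\pi\neq\delta_\infty$.

Convergence always holds along a subsequence. The excluded limit occurs, for example, under geometric decay of the singular values.

Under (A), $d(\kappa)/\ell$ converges to the strictly decreasing function
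$$\bar d(\kappa)=\int\frac{1+s}{s+\kappa}\,\pi(ds),\qquad \bar d(1)=1.$$
Define $\kappa(t)$ and $x(t)$ by
$$(N-1)\,\bar d(\kappa(t))+\bar d(x(t))=N,\qquad x(t)=t\kappa(t). \tag{3.1}$$
There is exactly one solution $\kappa(t)$, and it lies between $1$ and $1/t$.

### 3.2. The Limiting Error

We measure the error by
$$\mathcal E=\sum_jb_j\,\|(I-\bar Q\bar Q^\top)u_j\|^2,$$
with deterministic weights $b_j\ge0$ that may depend on $\ell$. The weights $\sigma_j^2$ give the squared Frobenius error in (1.1). A single nonzero weight gives the error for one singular vector.

**Theorem 3.1 (Limiting spectrum and error).** *Assume (A). Suppose that*
$$F(t)=\lim\sum_j b_j\,\frac{x(t)}{s_j+x(t)}$$
*exists and is finite for every $t>0$. There are a unique measure $\rho$ of mass $N$ on $[0,\infty]$, a unique measure $\omega$ on $[0,\infty)$ and a unique $c_0\ge0$ such that*
$$\int\frac{y}{y+t}\,\rho(dy)=\bar d(x(t)),\qquad c_0t+\int\frac{t}{y+t}\,\omega(dy)=F(t).$$
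*Moreover, $\ell^{-1}\sum_{i\le N\ell}\delta_{y_i}\to\rho$ weakly. Put*
$$y_-=\inf\{y:\rho((y,\infty])\le1\},\qquad y_+=\sup\{y:\rho([y,\infty])\ge1\}.$$
*Then $y_+<\infty$ and*
$$\omega([0,y_-))-o_P(1)\le\mathcal E\le\omega([0,y_+])+o_P(1).$$
*In particular, $\mathcal E\to\omega([0,y_+])$ whenever $\omega([y_-,y_+])=0$.*

The proof is in Appendix A.3.

As a first example, let $\pi=\delta_0$. This describes a few large singular values followed by a long, low tail. Here $\bar d(\kappa)=1/\kappa$, so $x(t)=(1+(N-1)t)/N$ and $\rho=N\delta_{1/(N-1)}$. If $s_j\to\theta\in(0,\infty)$, the measure $\omega$ for $u_j$ has two atoms, at $0$ and $(1+N\theta)/(N-1)$. Only the first lies below the cutoff, and
$$\|(I-\bar Q\bar Q^\top)u_j\|^2\to\frac1{1+N\theta}.$$
By Theorem 2.1 for a single sketch, this is also the limiting error of one sketch of width $N\ell$. Nothing is lost to leading order, although only $\ell$ directions are kept. The test matrices of [6] have such a tail, which accords with the near tie observed there.

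### 3.3. Polynomial Decay

Under polynomial decay, equation (3.1) can again be solved explicitly. See Appendix A.4 for the proof.

**Theorem 3.2 (Exact approximation ratio).** *Before normalization, let $\sigma_j^2=j^{-a}$ with $a>1$, and let $m/\ell\to\infty$. Put $\alpha=(2q+1)a$, $\phi=\pi/\alpha$, and*
$$r_N=\frac{\sin(\phi-\phi/N)}{\sin(\phi/N)},\qquad
\Psi_N(c)=\Big(\frac{\phi}{N\sin\phi}\Big)^{c}\Big[1+\frac1\phi\int_0^{r_N}\operatorname{Im}\big\{(1+re^{\mathrm i\phi})^c\big\}\,\frac{dr}r\Big].$$

*(a) If $i/(N\ell)\to\xi\in(0,1)$, then*
$$y_i\to\Big(\frac{\sin((1-\xi)\phi)}{(N-1)\sin(\xi\phi)}\Big)^{\alpha}.$$

*(b) The squared error relative to the best rank-$\ell$ approximation satisfies*
$$\frac{\|A-\bar Q\bar Q^\top A\|_F^2}{\sum_{j>\ell}\sigma_j^2}\to\frac{(a-1)\phi}{\sin((a-1)\phi)}\,\Psi_N(a-1).$$

*(c) If $j=o(\ell)$, then $(\ell/j)^\alpha\,\|(I-\bar Q\bar Q^\top)u_j\|^2\to\Psi_N(\alpha)$.*

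Part (a) says that the nonzero eigenvalues of $\bar P$ follow Lamperti's generalized arcsine law [14] with index $1/\alpha$ and mean $1/N$. For $\alpha=N=2$, this is the ordinary arcsine law.

## 4. Statistical Analysis

We next ask what the subspaces reveal about individual singular vectors without further access to $A$. We then compare the average with all other integration rules.

**Phase transition.** Fix $k$. Suppose that $s_j\to\theta_j$ for $j\le k$, where
$$\infty>\theta_1>\dots>\theta_k>\theta_{k+1}:=\limsup s_{k+1}.$$
Then $\pi$ is supported on $[0,\theta_{k+1}]$, and $\bar d$ is analytic outside $[-\theta_{k+1},0]$. For $\theta>\theta_{k+1}$, let $K(\theta)$ be the positive solution, if there is one, of
$$(N-1)\,\bar d(K)+\bar d(-\theta)=N. \tag{4.1}$$
Define
$$T(\theta)=\int\frac{(1+s)\,\theta}{(\theta-s)^2}\,\pi(ds),\qquad V(\kappa)=\int\frac{(1+s)\,\kappa}{(s+\kappa)^2}\,\pi(ds),$$
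and
$$\chi(\theta)=\max\Big\{0,\ 1-\frac{T(\theta)}{(N-1)\,V(K(\theta))}\Big\}.$$
Set $\chi(\theta)=0$ if (4.1) has no positive solution.

**Theorem 4.1 (Sharp recovery threshold).** *In this setting, assume (A) and $(N-1)\bar d(0+)>N$. For every $j\le k$,*
$$(\bar q_j^\top u_j)^2\to\chi(\theta_j).$$
*If $\chi(\theta_j)>0$, then also $p_j\to\theta_j/(\theta_j+K(\theta_j))$.*

The proof is in Appendix A.5. The hypothesis on $\bar d(0+)$ is a limiting form of $N(m-\ell)>m$, which prevents the $N$ subspaces from having a common direction for dimensional reasons.

Compare this with the SVD of the pooled matrix $[Y_{[1]},\dots,Y_{[N]}]$. When $m$ is proportional to $\ell$, spiked covariance theory [9, 17] gives the limiting squared sine
$$\frac{T(\theta)}{N-\bar d(-\theta)}=\frac{T(\theta)}{(N-1)\,\bar d(K)}.$$
Thus, above the threshold, orthonormalizing the sketches before combining them multiplies the squared sine by exactly $\bar d(K)/V(K)$. This factor is at least one, with equality only for $\pi=\delta_0$.

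**Optimality.** An *integration rule of rank $r$* is any measurable, possibly randomized, function of the projectors $Q_{[i]}Q_{[i]}^\top$ that returns a matrix $Q$ with $r$ orthonormal columns. It may use the singular values of $A$ and unlimited computation.

**Theorem 4.2 (Optimality of the average).** *Before normalization, let $\sigma_1>\dots>\sigma_k>1$ be fixed and $\sigma_{k+1}=\dots=\sigma_m=1$. Let $[u_1,\dots,u_k]$ be a uniformly random orthonormal frame, independent of the $\Omega_{[i]}$. Suppose that $\ell/m\to\gamma\in(0,1-1/N)$. Fix $j\le k$, and put*
$$\lambda=\frac{\gamma\sigma_j^{4q+2}}{1-\gamma+\gamma\sigma_j^{4q+2}},\qquad w=(N-1)\lambda-N\gamma .$$

*(a) Every rule of rank $\ell$ satisfies $\|Q^\top u_j\|^2\le\|\bar Q^\top u_j\|^2+o_P(1)$.*

*(b) Every rule of rank one satisfies $\|Q^\top u_j\|^2\le(\bar q_j^\top u_j)^2+o_P(1)$.*

*(c) If*
$$(N-1)(\lambda-\gamma)^2>\gamma(1-\gamma), \tag{4.2}$$
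*then*
$$(\bar q_j^\top u_j)^2\to\frac{N\,[(N-1)(\lambda-\gamma)^2-\gamma(1-\gamma)]}{w(1+w)}.$$
*Otherwise the limit is zero.*

The proof is in Appendices A.6 and A.7. Here $\lambda$ is the limiting squared length of the projection of $u_j$ onto one sketch, and $\gamma$ is the same quantity for a uniformly random subspace. Inequality (4.2) gives the exact number of sketches that any rule needs in order to return a vector correlated with $u_j$.

## 5. Numerical Values

Take $\sigma_j=1/j$, so that $a=2$ and $\phi=\pi/(4q+2)$. The ratio in Theorem 3.2(b) becomes
$$\frac\phi N\cot\frac\phi N+\frac1N\Big(\frac{\phi^2}{\sin^2\phi}-\phi\cot\phi\Big). \tag{5.1}$$
Table 2 evaluates this formula; its entries are not simulation results.

| | $N=1$ | $N=2$ | $N=10$ | $N=50$ | $N=100$ | $N=200$ |
|---|---|---|---|---|---|---|
| $q=0$ | 2.467 | 2.019 | 1.239 | 1.049 | 1.025 | 1.012 |
| $q=1$ | 1.097 | 1.072 | 1.018 | 1.004 | 1.002 | 1.001 |

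*Table 2. Limiting squared Frobenius error divided by its optimal value, for $\sigma_j=1/j$.*

Two features stand out.

- *The excess error decays like $1/N$.* For $q=0$, it equals $\pi^2/(4N)+O(N^{-2})$.
- *Sketches and power iterations can be compared exactly.* It takes 26 sketches with $q=0$ to beat one sketch with $q=1$. For this spectrum, integration saves sequential passes at the price of more matrix products.

## 6. Conclusions

One scalar equation describes the average of any number of Gaussian sketches of any matrix. It yields the error of the integrated subspace and the threshold for each isolated singular vector. For a flat tail, the least-squares integration of [6] is also statistically optimal.

The limit theorems keep $N$ fixed and require Assumption (A), whereas Theorem 2.1 needs neither restriction. We have not determined the best integration rule for a tail that is not flat.

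## Appendix

### A.1. A Comparison Lemma

We use Gordon's theorem [12] in the following form. Let $X_{ab}$ and $X'_{ab}$ be finite centered Gaussian arrays such that
$$\mathbb EX_{ab}X_{a'b'}\ge\mathbb EX'_{ab}X'_{a'b'}$$
for all indices, with equality when $a=a'$. Then, for any numbers $c_{ab}$, the variable $\min_a\max_b(X_{ab}+c_{ab})$ is stochastically at least $\min_a\max_b(X'_{ab}+c_{ab})$. Approximation by finite nets extends this to continuous processes on compact sets.

Gaussian comparison with several independent blocks appears in [1], and a Gaussian comparison analysis of one sketch appears in [2]. We prove the version we need.

**Lemma A.1.** *For $i\le N$, let $G_i\in\mathbb R^{r\times r'}$, $h_i\in\mathbb R^r$ and $g_i\in\mathbb R^{r'}$ be independent and standard Gaussian. Put $\tau=\sqrt{2\log 2N}$. For every $\sigma$-compact set $\mathcal K$ of tuples $(a_i,z_i)_{i\le N}$,*
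$$\mathbb P\{\exists(a,z)\in\mathcal K:\ G_ia_i=z_i\ \forall i\}\le2\,\mathbb P\big\{\exists(a,z)\in\mathcal K:\ \big\|z_i-\|a_i\|h_i\big\|\le g_i^\top a_i+\tau\|a_i\|\ \forall i\big\}.$$

*Proof.* By monotone convergence, we may assume that $\mathcal K$ is compact. Let $b=(b_i)$ range over a product of unit balls in $\mathbb R^r$. With further independent standard Gaussians $\zeta_i$, put
$$X=\sum_i\big(b_i^\top G_ia_i+\zeta_i\|a_i\|\|b_i\|\big),\qquad X'=\sum_i\big(\|a_i\|h_i^\top b_i-\|b_i\|g_i^\top a_i\big),$$
and $c=-\sum_i(b_i^\top z_i+\tau\|a_i\|\|b_i\|)$. The covariance of $X$ minus that of $X'$ is
$$\sum_i\big(\|a_i\|\|a_i'\|-a_i^\top a_i'\big)\big(\|b_i\|\|b_i'\|-b_i^\top b_i'\big).$$
This is nonnegative and vanishes when $a=a'$, so Gordon's theorem applies.

If the event on the left of the lemma occurs and all $\zeta_i\le\tau$, then $\min_{\mathcal K}\max_b(X+c)\le0$. The condition on the $\zeta_i$ is independent of that event and has probability at least $1/2$. Finally,
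$$\max_b(X'+c)=\sum_i\Big(\big\|z_i-\|a_i\|h_i\big\|-g_i^\top a_i-\tau\|a_i\|\Big)_+.$$
Hence $\min_{\mathcal K}\max_b(X'+c)\le0$ is exactly the event on the right. ∎

We call the inequalities on the right the *relaxed constraints*.

### A.2. Proof of Theorem 2.1

For $N=1$ the assertion does not depend on $t$, so in that case we take $t=1$.

(i) *A larger projector.* Write $Y_{[i]}=M^{1/2}G_i$, where the $G_i$ are independent $m\times\ell$ standard Gaussian matrices. Let $e=N^{-1/2}(1,\dots,1)^\top$, $E=ee^\top$ and
$$C_t=(I-E)+t^{-1}E,\qquad W=C_t\otimes M,\qquad\mathcal Z=\bigoplus_i\operatorname{range}(G_i).$$
Let $\Pi$ be the orthogonal projector onto $W^{1/2}\mathcal Z$. This space is the range of $(C_t^{1/2}\otimes I)\mathbf Q$, where $\mathbf Q=\operatorname{diag}(Q_{[1]},\dots,Q_{[N]})$.

Put $Z=(e^\top\otimes I)\mathbf Q$. Then $ZZ^\top=\bar P$ and $\mathbf Q^\top(C_t\otimes I)\mathbf Q=I+(t^{-1}-1)Z^\top Z$. For $f=e\otimes v$, it follows that
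$$f^\top\Pi f=t^{-1}v^\top Z\big(I+(t^{-1}-1)Z^\top Z\big)^{-1}Z^\top v=v^\top\Phi_tv.$$

(ii) *Concentration.* Fix $\kappa>0$. Put $\Lambda_0=M(M+\kappa I)^{-1}$, $\Lambda_1=M(M+t\kappa I)^{-1}$ and
$$\Lambda=W(W+\kappa I)^{-1}=(I-E)\otimes\Lambda_0+E\otimes\Lambda_1 .$$
The number $D=D(\kappa)=N^{-1}\operatorname{tr}\Lambda$ is the left side of (2.2) divided by $N$.

Take independent standard Gaussian vectors $h_i\in\mathbb R^m$ and $g_i\in\mathbb R^\ell$. Let $H=\operatorname{diag}(h_1,\dots,h_N)\in\mathbb R^{Nm\times N}$, and set
$$\Gamma=H^\top\Lambda H,\qquad c=H^\top[\Lambda(I-\Lambda)]^{1/2}f,\qquad L=\log(2N/\delta).$$
We claim that, for an absolute constant $c_1$, with probability at least $1-\delta/4$,
$$\max_i\big|\|g_i\|-\sqrt\ell\big|+\tau\le c_1\sqrt L,\qquad\|\Gamma-DI\|\le c_1(\sqrt{DL}+L),\qquad\|c\|^2\le c_1L\,v^\top\Lambda_1(I-\Lambda_1)v. \tag{A.1}$$
The first bound follows from concentration of Gaussian norms. For the third, $\|c\|^2$ is $v^\top\Lambda_1(I-\Lambda_1)v$ times the mean of $N$ independent squared standard Gaussians.

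For the second bound, write
$$\Gamma=\operatorname{diag}(h_i^\top\Lambda_0h_i)+N^{-1}\tilde H^\top B\tilde H,\qquad\tilde H=[h_1,\dots,h_N],\quad B=\Lambda_1-\Lambda_0 .$$
For symmetric $S$ and standard Gaussian $h$, the Hanson–Wright inequality [18] gives $|h^\top Sh-\operatorname{tr}S|=O(\|S\|_F\sqrt u+\|S\|u)$ with probability at least $1-2e^{-u}$. Since $\|\Lambda_0\|_F^2\le2D$, a union bound shows that the diagonal term deviates from its mean by $O(\sqrt{DL}+L)$.

Also $\|B\|\le1$ and $\|B\|_F^2\le ND$. Apply the same inequality to $\tilde H\beta$, for $\beta$ in a $1/4$-net of the unit sphere of $\mathbb R^N$ with at most $9^N$ points. The second term then deviates from its mean by
$$O\big(N^{-1}(\sqrt{ND(N+L)}+N+L)\big)=O(\sqrt{DL}+L).$$
The two means add up to $DI$, which proves (A.1).

Put $r_\pm=\sqrt\ell\pm c_1\sqrt L$ and $\eta=\varepsilon/3$. If $C$ is large enough, then $r_->0$ and (A.1) implies
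$$\Gamma-r_+^2I\succeq\tfrac12\eta\ell I\ \text{ if }D=(1+\eta)\ell,\qquad r_-^2I-\Gamma\succeq\tfrac12\eta\ell I\ \text{ if }D=(1-\eta)\ell. \tag{A.2}$$
For such $C$ we also have $2c_1L/(\eta\ell)\le\eta$.

(iii) *Upper bound.* The bound is trivial if $(1+\varepsilon)\ell\ge m$. Otherwise choose $\kappa$ with $D=(1+\eta)\ell$. We have
$$f^\top\Pi f=\max_{z\in\mathcal Z}\ \big(2f^\top W^{1/2}z-z^\top Wz\big).$$
Suppose that (A.1) holds and that $(a,z)$ satisfies the relaxed constraints. With $\beta_i=\|a_i\|$, these give $\|z-H\beta\|^2\le r_+^2\|\beta\|^2$. Add the nonnegative quantity $\kappa(r_+^2\|\beta\|^2-\|z-H\beta\|^2)$ to the objective and maximize over all $z$. The result is
$$f^\top\Lambda f+2\sqrt\kappa\,c^\top\beta-\kappa\,\beta^\top(\Gamma-r_+^2I)\beta\ \le\ f^\top\Lambda f+c^\top(\Gamma-r_+^2I)^{-1}c .$$
By (A.1) and (A.2), this is at most the right side of
$$v^\top\Phi_tv\le v^\top\big[\Lambda_1+\eta\Lambda_1(I-\Lambda_1)\big]v. \tag{A.3}$$
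Apply Lemma A.1 to the open set on which the objective exceeds that value. It shows that (A.3) holds with probability at least $1-\delta/2$.

(iv) *Lower bound.* Choose $\kappa$ with $D=(1-\eta)\ell$. The number $f^\top(I-\Pi)f$ is the maximum of $2f^\top b-\|b\|^2$ over all $b$ for which $a=W^{1/2}b$ satisfies $G_i^\top a_i=0$ for every $i$.

Use Lemma A.1 for the matrices $G_i^\top$ with $z_i=0$, which exchanges the roles of $g_i$ and $h_i$. On (A.1), the relaxed constraints give $r_-\|a_i\|\le h_i^\top a_i$, and hence $r_-^2\|a\|^2\le\|H^\top a\|^2$. Add $\kappa^{-1}(r_-^{-2}\|H^\top a\|^2-\|a\|^2)$ to the objective and substitute $b=(I-\Lambda)^{1/2}\xi$. We obtain
$$2f^\top(I-\Lambda)^{1/2}\xi-\xi^\top\big(I-r_-^{-2}\Lambda^{1/2}HH^\top\Lambda^{1/2}\big)\xi .$$
The matrix in the quadratic term is positive definite by (A.2). By the Woodbury identity, the maximum over $\xi$ equals
$$f^\top(I-\Lambda)f+c^\top(r_-^2I-\Gamma)^{-1}c.$$
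As in (iii), with probability at least $1-\delta/2$,
$$v^\top(I-\Phi_t)v\le v^\top\big[I-\Lambda_1+\eta\Lambda_1(I-\Lambda_1)\big]v. \tag{A.4}$$

(v) *Absorbing the remainders.* For $\lambda=s/(s+t\kappa)$,
$$\lambda+\eta\lambda(1-\lambda)\le\frac{s}{s+(1-\eta)t\kappa},\qquad1-\lambda+\eta\lambda(1-\lambda)\le\frac{t\kappa}{(1-\eta)s+t\kappa}.$$
The remainder in (A.3) is therefore absorbed by replacing $\kappa$ with $(1-\eta)\kappa$. Since
$$D((1-\eta)\kappa)\le\frac{1+\eta}{1-\eta}\,\ell\le(1+\varepsilon)\ell,$$
this new value is at least $\kappa_+$. In (A.4), replace $\kappa$ with $\kappa/(1-\eta)$. Since $D(\kappa/(1-\eta))\ge(1-\eta)^2\ell\ge(1-\varepsilon)\ell$, this value is at most $\kappa_-$. ∎

### A.3. Proof of Theorem 3.1

We use the following continuity fact. If $\nu_n$ are finite measures on $[0,\infty]$ and $\int\frac{1+y}{y+t}\nu_n(dy)$ converges for each rational $t>0$, then $\nu_n$ converges weakly to the unique measure with the limiting transform. Indeed, $t=1$ bounds the masses. In the variable $p=y/(1+y)$, the integrand is $(1+(t-1)(1-p))^{-1}$, so the transform determines all moments in $p$. Passing to almost surely convergent subsequences gives the same fact for convergence in probability.

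Apply Theorem 2.1 to every $u_j$ with $\delta=1/(m\ell)$. Then $\varepsilon\to0$, and strict monotonicity of $\bar d$ gives $\kappa_\pm\to\kappa(t)$. Uniformly in $j$, we obtain
$$u_j^\top\Phi_tu_j=(1+o_P(1))\frac{s_j}{s_j+x(t)},\qquad u_j^\top(I-\Phi_t)u_j=(1+o_P(1))\frac{x(t)}{s_j+x(t)}. \tag{A.5}$$
Summing the first relation gives $\ell^{-1}\sum_iy_i/(y_i+t)\to\bar d(x(t))$. At most $N\ell$ terms are nonzero, and $\frac{1+y}{y+t}$ is an affine function of $\frac y{y+t}$. The continuity fact yields $\rho$ and the convergence to it.

Next let $\omega^{(\ell)}=\sum_{i,j}b_j(\bar q_i^\top u_j)^2\delta_{y_i}$. By (A.5), $\int\frac t{y+t}\,d\omega^{(\ell)}\to F(t)$. Hence $(1+y)^{-1}\omega^{(\ell)}$ converges weakly to a finite measure $\nu$. Set $c_0=\nu(\{\infty\})$ and $\omega=(1+y)\nu$ on $[0,\infty)$. Uniqueness follows from the continuity fact.

For $t>1$, equation (3.1) forces $x(t)>1$. Thus $\rho(\{\infty\})\le\bar d(x(t))<1$, and $y_+<\infty$. Weak convergence shows that the distance from $y_\ell$ to $[y_-,y_+]$ tends to zero. Finally,
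$$\omega^{(\ell)}([0,y_\ell))\le\mathcal E\le\omega^{(\ell)}([0,y_\ell]),$$
and the portmanteau theorem completes the proof. ∎

If $s_j\to\theta\in(0,\infty)$, the same argument shows that the spectral measure $\sum_i(\bar q_i^\top u_j)^2\delta_{y_i}$ converges to the probability measure $\mu_\theta$ on $[0,\infty]$ given by
$$\int\frac t{y+t}\,\mu_\theta(dy)=\frac{x(t)}{\theta+x(t)}. \tag{A.6}$$

### A.4. Proof of Theorem 3.2

After normalization, $s_j=(J/j)^\alpha$ for some $J$. Recall that
$$\int_0^\infty\frac{u^{c-1}}{1+u^\alpha}\,du=\frac\phi{\sin(c\phi)},\qquad0<c<\alpha .$$
Comparing sums with integrals gives $J\sim\ell\sin\phi/\phi$ and $\bar d(\kappa)=\kappa^{-1/\alpha}$. By the continuity fact, (A) holds. Equation (3.1) becomes
$$x(t)^{1/\alpha}=\frac{1+(N-1)t^{1/\alpha}}N.$$

(a) The transform of $\rho$ is $N/(1+(N-1)t^{1/\alpha})$. Its limits at $0$ and $\infty$ show that $\rho$ has no atom at either endpoint. In the variable $r=(N-1)y^{1/\alpha}$, Stieltjes inversion gives
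$$\rho(dr)=\frac N\phi\,\frac{\sin\phi\ dr}{1+2r\cos\phi+r^2}=\frac N\phi\,d\vartheta,\qquad\vartheta=\arg(1+re^{\mathrm i\phi})\in(0,\phi).$$
By the law of sines, $r=\sin\vartheta/\sin(\phi-\vartheta)$. The mass above $\vartheta=(1-\xi)\phi$ is $N\xi$, which proves (a). Taking $\xi=1/N$ shows that $y_-=y_+$ corresponds to $r=r_N$.

(b), (c) Take $b_j=\sigma_j^2/\sum_{i>\ell}\sigma_i^2$ for (b), and the single weight $(\ell/j)^\alpha$ for (c). In case (b), use $\sum_{\ell<i\le m}i^{-a}\sim\ell^{1-a}/(a-1)$ and the integral above with $c=\alpha-a+1$. In both cases,
$$F(t)=c_2\Big(\frac\phi{N\sin\phi}\Big)^c\big(1+(N-1)t^{1/\alpha}\big)^c .$$
Here $c=a-1$ and $c_2=(a-1)\phi/\sin((a-1)\phi)$ in (b), while $c=\alpha$ and $c_2=1$ in (c).

The measure $\omega$ has mass $F(0+)$ at zero and density $\operatorname{Im}F(-y+\mathrm i0)/(\pi y)$ on $(0,\infty)$. Since $dy/(\pi y)=dr/(\phi r)$, we get $\omega([0,y_+])=c_2\Psi_N(c)$. Theorem 3.1 now applies. ∎

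For $N=1$, relation (A.5) at $t=1$ gives the limit $F(1)=c_2\Psi_1(c)$ directly. This justifies the first column of Table 2.

### A.5. Proof of Theorem 4.1

As in [16], we read the overlaps from the atoms of spectral measures. Put $\psi(\theta)=\theta/K(\theta)$. Differentiating (4.1) gives
$$\frac{\theta K'(\theta)}{K(\theta)}=\frac{T(\theta)}{(N-1)V(K(\theta))},\qquad\frac{\theta\psi'(\theta)}{\psi(\theta)}=1-\frac{T(\theta)}{(N-1)V(K(\theta))}. \tag{A.7}$$

(i) *Analytic continuation.* The left side $f(t)$ of (A.6) is analytic on $\mathbb C\setminus(-\infty,0]$. It is not constant, so $\operatorname{Im}f>0$ when $\operatorname{Im}t>0$. Hence $x=\theta f/(1-f)$ extends analytically to this domain, with $\operatorname{Im}x>0$ when $\operatorname{Im}t>0$. Neither $x$ nor $\kappa=x/t$ takes values in $(-\infty,0]$. By the identity theorem, (3.1) holds throughout the domain.

(ii) *Possible atoms.* Let $\theta$ be one of $\theta_1,\dots,\theta_k$. Suppose that $\mu_\theta$ has an atom of mass $c>0$ at $y_0\in(0,\infty)$. As $t\to-y_0$ vertically, $(t+y_0)f(t)\to-y_0c$, so
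$$\theta+x(t)=\frac\theta{1-f(t)}\sim\frac{\theta\,(t+y_0)}{y_0c}.$$
Thus $x\to-\theta$ and $\kappa\to\theta/y_0$. By (3.1), $K(\theta)$ exists and $y_0=\psi(\theta)$.

Local uniqueness in the analytic implicit function theorem gives $\kappa=K(-x)$ near this limit, and hence $-t=\psi(-x)$. Comparing with the last display, we find $c=\theta\psi'(\theta)/\psi(\theta)$. So the only possible atom in $(0,\infty)$ is at $\psi(\theta)$, with mass $\chi(\theta)$.

Let $\kappa_\infty>0$ solve $(N-1)\bar d(\kappa_\infty)=N$; it exists by hypothesis. Equation (3.1) gives $\kappa(t)\ge\kappa_\infty$ for $t>0$. Therefore $x(t)\to\infty$ and $\kappa(t)\to\kappa_\infty$ as $t\to\infty$. By (A.6), $\mu_\theta$ has no atom at $\infty$.

Since $\bar P$ has trace $\ell$ and rank at most $N\ell$, we have $p_j\ge(\ell-j+1)/(N\ell)$. Thus $y_j$ stays away from zero. If $\chi(\theta_j)=0$, then $\mu_{\theta_j}$ has no atom in $(0,\infty]$, and weak convergence gives $(\bar q_j^\top u_j)^2\to0$.

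(iii) *Existence of the atoms.* Now let $\chi(\theta_j)>0$. Choose $\theta_*\in(\theta_{j+1},\theta_j)$ with $\chi(\theta_*)>0$. The function $K$ exists and increases on $[\theta_*,\infty)$, with limit $\kappa_\infty$. The inequality $\chi(\theta)>0$ is equivalent to
$$\frac{\theta T(\theta)}{K(\theta)V(K(\theta))}<(N-1)\psi(\theta).$$
The left side is nonincreasing, because $\theta T(\theta)$ is nonincreasing and $\kappa V(\kappa)$ is nondecreasing. By (A.7), the right side increases as long as the inequality holds. Hence $\chi>0$ and $\psi'>0$ on $[\theta_*,\infty)$.

Viewed as an equation in $(1/t,\kappa)$, (3.1) has a unique analytic solution $\kappa$ near $(0,\kappa_\infty)$. This solution equals $\kappa(t)$ for large positive $t$, and equals $K(\theta)$ at $t=-\psi(\theta)$ for large $\theta$. By the identity theorem, $x$ continues analytically from above across $(-\infty,-\psi(\theta_*))$, where it equals $-\psi^{-1}(-t)$.

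For each $i\le j$, the function $x/(\theta_i+x)$ therefore has a simple pole at $-\psi(\theta_i)$. By (ii), $\mu_{\theta_i}$ has an atom of mass $\chi(\theta_i)$ at $\psi(\theta_i)$.

(iv) *Counting eigenvalues.* Put $y_*=\psi(\theta_*)$. We show that $y_{j+1}<y_*$ with probability tending to one. The function
$$\bar D(\kappa)=\frac{(N-1)\bar d(\kappa)+\bar d(-y_*\kappa)}N$$
equals one at $K(\theta_*)$. Its derivative there is negative because $\chi(\theta_*)>0$. Choose a slightly smaller $\kappa$, so that $\bar D(\kappa)>1$ and $y_*\kappa>\theta_{j+1}$.

Let $M'$ be $M$ with its $j$ largest eigenvalues replaced by zero. In the notation of Appendix A.2, now take
$$W=(I-E)\otimes M-y_*^{-1}E\otimes M',\qquad\Lambda=W(W+\kappa I)^{-1}.$$
For large $\ell$, $W+\kappa I$ is positive definite. Moreover, $\|\Lambda\|_F^2=O(\ell)$ and $\operatorname{tr}\Lambda/(N\ell)\to\bar D(\kappa)$. Chebyshev's inequality gives $\Gamma/\ell\to\bar D(\kappa)I$ for $\Gamma=H^\top\Lambda H$. Also $r_+=\max_i\|g_i\|+\tau$ satisfies $r_+^2/\ell\to1$.

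If $z\ne0$ satisfies the relaxed constraints, then $\beta\ne0$ and
$$z^\top Wz\ \ge\ z^\top Wz+\kappa\|z-H\beta\|^2-\kappa r_+^2\|\beta\|^2\ \ge\ \kappa\,\beta^\top(\Gamma-r_+^2I)\beta .$$
With probability tending to one, the right side is positive for all $\beta\neq0$. By Lemma A.1, with probability tending to one, $z^\top Wz>0$ for every nonzero $z\in\mathcal Z$.

Write $(I\otimes M^{1/2})z=\mathbf Qc$ with $c\in\mathbb R^{N\ell}$. On the subspace where $Zc\perp u_1,\dots,u_j$, this inequality reads $(1+y_*^{-1})\|Zc\|^2<\|c\|^2$. That subspace has codimension at most $j$, so the Courant–Fischer theorem gives $y_{j+1}<y_*$.

(v) *Conclusion.* Take small disjoint intervals above $y_*$ around $\psi(\theta_1),\dots,\psi(\theta_j)$. With probability tending to one, each contains some $y_i$ by (iii), and hence exactly one by (iv). Thus $y_j\to\psi(\theta_j)$, and $(\bar q_j^\top u_j)^2$ is the spectral mass of the last interval. Shrinking that interval gives the limit $\chi(\theta_j)$. ∎

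### A.6. A Rearrangement Lemma

The next proof uses the two-point reflection idea of [3].

**Lemma A.2.** *Let $S$ be symmetric, and let $u$ have density proportional to $\exp(u^\top Su)$ on the unit sphere. Among orthogonal projectors $\Pi$ of rank $r$, the variable $u^\top\Pi u$ is stochastically largest when $\Pi$ projects onto $r$ leading eigenvectors of $S$.*

*Proof.* All such leading projectors give the same distribution. It therefore suffices to show that, for each continuous strictly increasing $g$, every maximizer $\Pi$ of
$$\mathcal J(\Pi)=\int g(u^\top\Pi u)\,e^{u^\top Su}\,du$$
is a leading projector.

Let $v$ be a unit eigenvector of $\Pi+cS$ for some $c>0$, and let $R=I-2vv^\top$. Then $R$ preserves the quadratic form of $\Pi+cS$. Replacing $u$ by $Ru$ thus changes $u^\top\Pi u$ and $u^\top Su$ in opposite directions. Hence
$$2\big(\mathcal J(\Pi)-\mathcal J(R\Pi R)\big)=\int\big(g(u^\top\Pi u)-g(u^\top R\Pi Ru)\big)\big(e^{u^\top Su}-e^{u^\top RSRu}\big)\,du\le0,$$
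with strict inequality unless $RSR=S$. By maximality, $v$ is an eigenvector of $S$.

In particular, an eigenbasis of $\Pi+S$ diagonalizes both matrices. Suppose that it contains $v_1\in\operatorname{range}\Pi$ and $v_2\in\ker\Pi$ with $S$-eigenvalues $a_1<a_2$. For $c=1/(a_2-a_1)$, the vector $v_1+v_2$ is an eigenvector of $\Pi+cS$ but not of $S$. This is a contradiction. ∎

### A.7. Proof of Theorem 4.2

(i) *Performance of the average.* After normalization, $\pi=\delta_{\gamma/(1-\gamma)}$ and $\theta_j=\lambda/(1-\lambda)$. Thus $\bar d(\kappa)=1/(\gamma+(1-\gamma)\kappa)$, and Theorem 4.1 applies conditionally on the frame. Equation (4.1) has a positive solution exactly when $w>0$, namely $K=w/(1+w)$. In that case (A.7) gives
$$\chi(\theta_j)=\Big(1-\frac{(N-1)\lambda(1-\lambda)}{w(1+w)}\Big)_+ .$$
Part (c) follows from $1+w>0$ and the identity
$$w(1+w)-(N-1)\lambda(1-\lambda)=N\big[(N-1)(\lambda-\gamma)^2-\gamma(1-\gamma)\big].$$

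By (3.1), the transform $h=\bar d(x(t))$ of $\rho$ solves
$$\gamma(t-1)h^2+\big((N-1-\gamma N)t+1+\gamma N\big)h-N=0.$$
The discriminant is quadratic in $t$ with positive leading coefficient. By Stieltjes inversion, $\rho$ has a continuous density on $(0,\infty)$ that is positive exactly on one interval. It has no atom at $\infty$, and $\rho((0,\infty))>\int\frac y{1+y}\,d\rho=1$.

Therefore $y_-=y_+$ lies inside that interval. The boundary value of $x$ at $-y_+$ is not real, so $\mu_{\theta_j}$ has no atom at $y_+$. We conclude that
$$\|\bar Q^\top u_j\|^2\to e_\ell:=\mu_{\theta_j}((y_+,\infty]),\qquad(\bar q_j^\top u_j)^2\to e_1:=\chi(\theta_j).$$
The subscripts here only label the two ranks.

(ii) *Removing the other singular vectors.* Let $U'$ have columns $u_i$ with $i\le k$ and $i\neq j$. Let $P'$ be the compression of $\bar P$ to $\mathcal F=\operatorname{range}(U')^\perp$. For $r\in\{1,\ell\}$, let $\Pi_r$ project onto $r$ leading eigenvectors of $P'$. We claim that
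$$u_j^\top\Pi_ru_j\le e_r+o_P(1). \tag{A.8}$$

For $z>0$, the resolvent $R=(\bar P+zI)^{-1}$ is an affine function of $\Phi_{z/(1+z)}$. Theorem 2.1 applied to $u_i\pm u_j$ gives $U'^\top Ru_j\to0$. By block inversion,
$$u_j^\top(P'+zI)^{-1}u_j=u_j^\top Ru_j-u_j^\top RU'(U'^\top RU')^{-1}U'^\top Ru_j=u_j^\top Ru_j+o_P(1).$$
So the spectral measure of $u_j$ for $P'$, in the variable $y$, also tends to $\mu_{\theta_j}$.

By interlacing, the $\ell$th eigenvalue of $P'$ has the same limit as $p_\ell$. This proves (A.8) for $r=\ell$. The largest eigenvalue of $P'$ is at least $p_k$ and so stays away from zero. The largest atom of $\mu_{\theta_j}$ in $(0,\infty]$ has mass $e_1$, which proves (A.8) for $r=1$.

(iii) *An auxiliary model.* Write $U_k=[u_1,\dots,u_k]$, $S=\operatorname{diag}(\sigma_i^{4q+2})_{i\le k}$ and $\Delta=I-S^{-1}$. For a projector $P=QQ^\top$ of rank $\ell$, put $B=U_k^\top PU_k$. We use two standard facts [7].

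- Relative to the uniform law, a sketched projector has density proportional to $\det(Q^\top M^{-1}Q)^{-m/2}$. Here this is proportional to $\det(I-\Delta B)^{-m/2}$.
- Under the uniform law, $B$ has density proportional to $\det(B)^{(\ell-k-1)/2}\det(I-B)^{(m-\ell-k-1)/2}$ on $0\prec B\prec I$.

Let $\gamma_m=\ell/m$, and define the positive diagonal matrices
$$B_0=\gamma_mS\big((1-\gamma_m)I+\gamma_mS\big)^{-1},\qquad\Theta=\tfrac12\Delta(I-\Delta B_0)^{-1}.$$
In the auxiliary model, $U_k$ is still uniform. Given $U_k$, the $N$ projectors are independent with density proportional to $\exp(m\operatorname{tr}\Theta B)$. In both models, the normalizing constants do not depend on $U_k$.

We first show that $\sqrt m\,(B-B_0)$ is bounded in probability in both models. In the auxiliary model, the log-density of $B$ is $(\ell-k-1)/2$-strongly concave. Its gradient at $B_0$ is $O(1)$, because
$$\gamma_mB_0^{-1}-(1-\gamma_m)(I-B_0)^{-1}+2\Theta=0 .$$
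Integration by parts against $B-B_0$ then gives $\mathbb E\|B-B_0\|_F^2=O(1/m)$.

The same argument with $S=I$ shows that the matrix $B^\circ$ of a uniform projector is within order $m^{-1/2}$ of $\gamma_mI$. In the true model, the Woodbury identity gives
$$B(I-B)^{-1}=S^{1/2}B^\circ(I-B^\circ)^{-1}S^{1/2},$$
where $B^\circ$ comes from the projector onto $\operatorname{range}(G_i)$. This gives the same conclusion for the true model.

The matrix $\Theta$ is the gradient of $-\frac12\log\det(I-\Delta B)$ at $B_0$. Let $B_{[i]}$ be the value of $B$ for the $i$th projector. The log-likelihood ratio of the two joint laws is then a deterministic constant plus a remainder of size
$$O\Big(m\sum_i\|B_{[i]}-B_0\|_F^2\Big).$$
The remainder is bounded in probability under both laws. Since both have total mass one, the constant is bounded too. Hence a sequence of events has vanishing probability under one law if and only if it does under the other.

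(iv) *Comparison with an arbitrary rule.* In the auxiliary model, condition on the projectors, on $U'$ and on the randomness of the rule. Then $u_j$ has density proportional to $\exp(mN\Theta_{jj}\,u^\top P'u)$ on the unit sphere of $\mathcal F$.

For a rule of rank $r$, the compression of $QQ^\top$ to $\mathcal F$ is dominated by an orthogonal projector of rank $r$. By Lemma A.2, for every $\eta>0$,
$$\mathbb P_{\rm aux}\{\|Q^\top u_j\|^2>e_r+\eta\}\le\mathbb P_{\rm aux}\{u_j^\top\Pi_ru_j>e_r+\eta\}.$$
The right side tends to zero by (A.8) and (iii). Applying (iii) once more gives $\|Q^\top u_j\|^2\le e_r+o_P(1)$ in the true model. Together with (i), this proves (a) and (b). ∎
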